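# A VAN DER WAERDEN BOUND FOR BOOTSTRAPPING GENERALIZED BRADLEY–TERRY MODELS

Claude

*Autonomous unpublished manuscript*

The Bradley–Terry likelihood has a unique maximizer exactly when the directed graph of wins is strongly connected. A parametric bootstrap sample may lose this property even though the data have it, and this paper asks how small the probability of keeping it can be. For independent contests among $m$ individuals in which only the winner is recorded, paired comparisons included, the probability is at least $e^{1-m}$, whatever the number of contests, the schedule and the fitted strengths. When contests of every size are allowed, this is within a factor $\sqrt m$ of the worst case. If the sample is drawn at an arbitrary parameter value, the bound is multiplied by the likelihood ratio, and in this form its constant is best possible even for pairs. The proof rests on a degree-free inequality for the coefficients of a homogeneous stable polynomial that lie in the interior of its Newton polytope. The bound $e^{1-m}$ for strong connectivity also holds in the home-field model, and in the Rao–Kupper and Davidson models if simulated ties count in both directions. For Plackett–Luce rankings of bounded length there is again an exponential lower bound, but no single exponential bound serves for all lengths.

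*Key words and phrases.* Bradley–Terry model, maximum likelihood estimation, parametric bootstrap, permanent, Plackett–Luce model, stable polynomial.

## 1. Introduction

Suppose that $m$ individuals have positive strengths $\gamma_1,\ldots,\gamma_m$ and that subsets of them meet in independent contests. The choice model of Luce (1959) states that

$$P(i\text{ wins a contest among the members of }A)=\frac{\gamma_i}{\sum_{j\in A}\gamma_j},\qquad i\in A. \tag{1}$$

When every contest involves two individuals, this is the model of Bradley and Terry (1952). The strengths can be estimated by maximum likelihood provided that the graph of wins is strongly connected, a condition that goes back to Zermelo (1929) and Ford (1957).

Hunter (2004) constructed MM algorithms for the Bradley–Terry model and for its extensions to home advantage, ties and rankings. In discussing standard errors, he considered the parametric bootstrap and noted an obstacle: a simulated data set can fail Ford's condition. We ask how serious this obstacle can be. *Can data on a fixed number of individuals satisfy the condition while nearly every sample from the fitted model violates it?* This seems quite possible, since the fitted strengths may be arbitrarily far apart and the data may be held together by a few upsets to which the fitted model gives almost no probability. We show that under model (1) the condition always survives with probability at least $e^{1-m}$.

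Earlier results on the probability of Ford's condition, such as those of Simons and Yao (1999), Bong and Rinaldo (2022) and Yang and Ma (2026), show that it is near one when the schedule is well connected relative to the spread of the strengths. Fitted strengths need not obey any such restriction. The work closest to ours comes instead from the study of permanents. Van der Waerden's conjecture, proved by Egorychev (1981) and Falikman (1981) after Friedland (1979) had obtained the bound $e^{-m}$, states that a doubly stochastic matrix of order $m$ has permanent at least $m!/m^m$. Gurvits (2008, 2009) extended this to individual coefficients of stable polynomials; see also Gurvits, Klein and Leake (2024), inequality (2). His result implies that a bootstrap sample reproduces the observed win totals $W_1,\ldots,W_m$, and hence satisfies Ford's condition, with probability at least

$$\prod_{i=1}^m \frac{W_i^{W_i}e^{-W_i}}{W_i!}. \tag{2}$$

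Each factor is at most $e^{-1}$, and the product tends to zero as the number of contests grows. Anari and Oveis Gharan (2017) and Straszak and Vishnoi (2017) bound certain sums of coefficients, but their constants also deteriorate with the degree or the number of variables, both of which grow with the number of contests. Our inequality concerns the sum of all interior coefficients, and its constant depends only on $m$.

Section 2 states the result for contests. Section 3 proves the polynomial inequality, and Section 4 applies it to contests, home advantage and ties. Rankings, which behave differently, are treated in Section 5. Section 6 gives examples that limit possible improvements, and Section 7 describes what remains unsettled. The lemmas are proved in the Appendix.

## 2. Fitting and resimulating the model

Let $V=\{1,\ldots,m\}$, with $m\ge2$. We call a nonempty proper subset of $V$ a *group*, and we write $x(S)=\sum_{i\in S}x_i$ for any vector $\mathbf x$. Contest $r$, for $r=1,\ldots,N$, has a field $A_r\subset V$ of at least two individuals, and its winner is said to beat the rest of the field. If $i$ wins $W_i$ contests, the log-likelihood under (1) is

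$$\ell(\boldsymbol\gamma)=\sum_{i=1}^m W_i\ln\gamma_i-\sum_{r=1}^N\ln\gamma(A_r). \tag{3}$$

Ford's condition is the following.

**ASSUMPTION 1.** Every group has a member who has beaten somebody outside the group.

Equivalently, the graph with an edge from $i$ to $j$ whenever $i$ has beaten $j$ is strongly connected. The assumption holds exactly when (3) has a maximizer $\hat{\boldsymbol\gamma}$ that is unique up to scale. This is shown in Lemmas 1 and 2 of Hunter (2004), whose proofs apply to contests of any size.

Let $g(S)$ be the number of contests with $A_r\subset S$. Then $W(S)-g(S)$ counts the contests in which a member of $S$ beats an outsider, so Assumption 1 says that

$$W(S)\ge g(S)+1\qquad\text{for every group }S. \tag{4}$$

A *replicate* is obtained by replaying the contests independently, with $i\in A_r$ winning contest $r$ with some probability $p_{ri}\ge0$. Write $\mathbf W^*$ for its vector of win totals, and put

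$$u(S)=E\,W^*(S)-g(S)=\sum_{r:\,A_r\not\subset S}\ \sum_{i\in A_r\cap S}p_{ri}.$$

The parametric bootstrap takes the $p_{ri}$ from (1) at $\hat{\boldsymbol\gamma}$. The likelihood equations then read $E\mathbf W^*=\mathbf W$, so that $u(S)\ge1$ for every group.

**THEOREM 1.** (a) *For any probabilities $p_{ri}$ such that $u(S)\ge1$ for every group $S$, the replicate satisfies Assumption 1 with probability at least $e^{1-m}$.*

(b) *If the data satisfy Assumption 1 and the replicate is drawn from (1) at any positive vector $\boldsymbol\gamma$, then*

$$P_{\boldsymbol\gamma}(\text{the replicate satisfies Assumption 1})\ \ge\ e^{1-m}\exp\{\ell(\boldsymbol\gamma)-\ell(\hat{\boldsymbol\gamma})\}. \tag{5}$$

Either part gives the bound $e^{1-m}$ for the bootstrap. Part (b) also covers simulation from an unfinished MM algorithm, and the guarantee cannot decrease from one iteration to the next.

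To see the connection with permanents, take $m$ contests, each with field $V$, and a doubly stochastic matrix $(p_{ri})$. Then $u(S)=|S|$, and Assumption 1 holds exactly when everybody wins once. The probability of this event is the permanent of the matrix.

## 3. Stable polynomials and interior coefficients

A polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. It is *multiaffine* if it has degree at most one in each variable. We use three published facts.

(S1) Stability is preserved by products, differentiation, positive rescaling of variables, identification of variables, fixing a variable at a point of the closed upper half-plane, and limits of bounded degree [Wagner (2011), Section 2].

(S2) The nonzero coefficients of a homogeneous stable polynomial with complex coefficients all have the same argument [Choe, Oxley, Sokal and Wagner (2004), Theorem 6.1].

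(S3) The monomials of a nonzero homogeneous multiaffine stable polynomial, regarded as sets of variables, are the bases of a matroid [Choe, Oxley, Sokal and Wagner (2004), Theorem 7.1].

The last two facts are stated in their source for the right half-plane, which is equivalent by homogeneity.

In this section we allow $m=1$, and $g$ denotes any integer-valued function on the subsets of $V$ that has $g(\varnothing)=0$ and is *supermodular*:

$$g(S)+g(T)\le g(S\cup T)+g(S\cap T).$$

Define two sets of real vectors,

$$\begin{aligned}
B(g)&=\{\mathbf x: x(V)=g(V),\ x(S)\ge g(S)\text{ for every group }S\},\\
B^\circ(g)&=\{\mathbf x: x(V)=g(V),\ x(S)\ge g(S)+1\text{ for every group }S\}.
\end{aligned}$$

A group $S$ is *tight* for $\mathbf w\in B^\circ(g)$ if $w(S)=g(S)+1$.

Consider a multiaffine polynomial $F(\mathbf z)=\sum_I c_I\mathbf z^I$, each of whose variables belongs to one individual. Let $n_i(I)$ count the variables in $I$ that belong to $i$. For a positive vector $\mathbf x$, let $F[\mathbf x]$ be the value of $F$ when all variables belonging to $i$ equal $x_i$. Following Gurvits (2008, 2009), define the *capacity*

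$$\operatorname{cap}_{\mathbf w}(F)=\inf_{\mathbf x>0}\frac{F[\mathbf x]}{\mathbf x^{\mathbf w}},\qquad \mathbf x^{\mathbf w}=\prod_i x_i^{w_i}.$$

Finally, let $Z_g(F)$ be the sum of the $c_I$ for which $\mathbf n(I)\in B^\circ(g)$.

**THEOREM 2.** *Let $F$ be homogeneous, multiaffine and stable, with nonnegative coefficients, and suppose that $\mathbf n(I)\in B(g)$ whenever $c_I>0$. Then*

$$Z_g(F)\ge e^{1-m}\operatorname{cap}_{\mathbf w}(F)\qquad\text{for every }\mathbf w\in B^\circ(g). \tag{6}$$

By (S3), for nonzero $F$ one may take $g(S)$ to be the smallest total degree of a monomial in the variables belonging to $S$. Then $B(g)$ is the Newton polytope of $F[\mathbf x]$. If it has dimension $m-1$, the left-hand side of (6) is the sum of the coefficients in its relative interior.

Gurvits's method removes one individual at a time by fixing its exponent, and the cost of doing so grows with the exponent. We instead fix the total exponent of a tight group, which always costs at most a factor $e$, and then treat the two sides separately. The first lemma, due to Gurvits (2008), accounts for this factor.

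**LEMMA 1.** *If $q(t)$ is a stable polynomial with nonnegative coefficients and $q(t)\ge Ct$ for all $t>0$, then $q'(0)\ge C/e$.*

The second lemma separates the constraints, in the manner of the tight cut decomposition of matching theory [Lovász (1987)].

**LEMMA 2.** *Let $S$ be tight for $\mathbf w\in B^\circ(g)$, let $T=V\setminus S$, and define*

$$\begin{aligned}
g_S(A)&=\max\{g(A),\,g(A\cup T)-w(T)\},&& A\subset S,\\
g_T(A)&=\max\{g(A),\,g(A\cup S)-w(S)\},&& A\subset T.
\end{aligned}$$

*These functions are integer-valued and supermodular, vanish at $\varnothing$, and satisfy $g_S(S)=w(S)$ and $g_T(T)=w(T)$. Moreover, if $x(S)=w(S)$ and $x(T)=w(T)$, then:*

(a) *$\mathbf x\in B(g)$ implies $\mathbf x_S\in B(g_S)$ and $\mathbf x_T\in B(g_T)$;*

(b) *$\mathbf x\in B^\circ(g)$ if and only if $\mathbf x_S\in B^\circ(g_S)$ and $\mathbf x_T\in B^\circ(g_T)$.*

Discarding monomials usually destroys stability. The third lemma says that, one degree above the minimum, any selection of coefficients may be summed. It uses a standard half-plane criterion [compare Wagner (2011), Proposition 2.7].

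**LEMMA 3.** *Let $F(\mathbf y,\mathbf z)=\sum_I\mathbf y^I G_I(\mathbf z)$ be homogeneous, multiaffine and stable, and suppose that $G_I\equiv0$ whenever $|I|<s$. Then every sum of polynomials $G_I$ with $|I|=s+1$ is stable.*

**PROOF OF THEOREM 2.** We use induction on $m$. For $m=1$, both sides of (6) equal $F[1]$. Let $m\ge2$, and assume that the capacity is positive, since otherwise there is nothing to prove.

*Step 1: $\mathbf w$ has a tight group $S$.* Write $F=\sum_I\mathbf y^IG_I(\mathbf z)$, where $\mathbf y$ and $\mathbf z$ are the variables belonging to $S$ and to $T=V\setminus S$. Let $F_j$ collect the terms with $|I|=g(S)+j$. Only $j\ge0$ occurs. For fixed $\mathbf x>0$, the polynomial

$$q(t)=t^{-g(S)}F[t\mathbf x_S,\mathbf x_T]=\sum_{j\ge0}F_j[\mathbf x]\,t^j$$

is stable by (S1), and tightness gives $q(t)\ge t\,\mathbf x^{\mathbf w}\operatorname{cap}_{\mathbf w}(F)$. Hence Lemma 1 yields

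$$F_1[\mathbf x]\ge e^{-1}\mathbf x^{\mathbf w}\operatorname{cap}_{\mathbf w}(F). \tag{7}$$

Fix $\mathbf z$ at the values prescribed by $\mathbf x_T$. As a polynomial in $\mathbf y$, $F_1$ is the coefficient of $t^{w(T)}$ in $F(\mathbf y,t\mathbf z)$, so it is stable by (S1). By Lemma 2, it satisfies the hypotheses of the theorem on $S$ with the function $g_S$ and the vector $\mathbf w_S$. Let $H$ be the sum of the $G_I$ with $\mathbf n(I)\in B^\circ(g_S)$. The induction hypothesis and (7) give

$$H[\mathbf x_T]\ge e^{-|S|}\,\mathbf x_T^{\mathbf w_T}\operatorname{cap}_{\mathbf w}(F)\qquad\text{for all }\mathbf x_T>0.$$

Now $H$ is stable by Lemma 3. By Lemma 2, it satisfies the hypotheses on $T$ with $g_T$ and $\mathbf w_T$. Using Lemma 2(b) and then the induction hypothesis again, we obtain

$$Z_g(F)\ge Z_{g_T}(H)\ge e^{1-|T|}e^{-|S|}\operatorname{cap}_{\mathbf w}(F),$$

which is (6).

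For the remaining steps, normalize $F$ so that $F[\mathbf 1]=1$, and put $\boldsymbol\mu(F)=\sum_Ic_I\mathbf n(I)$. Every capacity of $F$ is then at most one. The capacity at $\boldsymbol\mu=\boldsymbol\mu(F)$ equals one, because $F[\mathbf x]\ge\mathbf x^{\boldsymbol\mu}$ by the arithmetic–geometric mean inequality.

*Step 2: $\boldsymbol\mu\notin B^\circ(g)$.* The segment from $\mathbf w$ to $\boldsymbol\mu$ leaves $B^\circ(g)$ at a point $\mathbf w'=(1-t)\mathbf w+t\boldsymbol\mu$ that has a tight group. From the definition of capacity,

$$\operatorname{cap}_{\mathbf w'}(F)\ge\operatorname{cap}_{\mathbf w}(F)^{1-t}\operatorname{cap}_{\boldsymbol\mu}(F)^t\ge\operatorname{cap}_{\mathbf w}(F).$$

Thus Step 1, applied to $\mathbf w'$, proves (6).

*Step 3: $\boldsymbol\mu\in B^\circ(g)$.* It suffices to show that $Z_g(F)\ge e^{1-m}$, which we do by a second induction, on the number of monomials. If there is just one, then $Z_g(F)=1$. Otherwise some variable occurs in some but not all monomials. Let $F^{(1)}$ and $F^{(0)}$ be the parts of $F$ with and without that variable, each normalized, and set

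$$F^{(t)}=(1-t)F^{(0)}+tF^{(1)},\qquad 0\le t\le1.$$

These polynomials are stable, since up to a constant they arise from $F$ by rescaling one variable or by taking a limit. One of them is $F$ itself.

Both $\boldsymbol\mu(F^{(t)})$ and $Z_g(F^{(t)})$ are affine in $t$. The values of $t$ with $\boldsymbol\mu(F^{(t)})\in B^\circ(g)$ therefore form a closed interval, and $Z_g(F)\ge Z_g(F^{(t)})$ at one of its endpoints. If that endpoint is 0 or 1, then $F^{(t)}$ has fewer monomials and the second induction applies. Otherwise $\boldsymbol\mu(F^{(t)})$ has a tight group, and Step 1, applied to $F^{(t)}$ and this vector, gives $Z_g(F^{(t)})\ge e^{1-m}$. $\square$

## 4. Contests, home advantage and ties

Theorem 1 now follows by applying Theorem 2 to a generating function.

**PROOF OF THEOREM 1.** Take

$$F(\mathbf z)=\prod_{r=1}^N\sum_{i\in A_r}p_{ri}z_{ri},$$

where $z_{ri}$ belongs to $i$. Each factor is stable, and so is $F$. The function $g$ of Section 2 is supermodular, being a sum of indicators of the events $A_r\subset S$. Every possible vector $\mathbf W^*$ lies in $B(g)$, and by (4) the required probability is $Z_g(F)$.

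For (a), use $\mathbf w=E\mathbf W^*$. It lies in $B^\circ(g)$ by hypothesis, and the capacity there is one. For (b), use $\mathbf w=\mathbf W$ and observe from (3) that

$$\frac{F[\mathbf x]}{\mathbf x^{\mathbf W}}=\exp\{\ell(\boldsymbol\gamma)-\ell(\gamma_1x_1,\ldots,\gamma_mx_m)\}.$$

The infimum over $\mathbf x$ is the likelihood ratio in (5). $\square$

Because part (a) allows arbitrary probabilities, it also applies to the three other models for pairs in Hunter (2004). The home-field model multiplies the strength of the home side by $\theta>0$. In the model of Rao and Kupper (1967), $i$ beats $j$ with probability $\gamma_i/(\gamma_i+\theta\gamma_j)$, where $\theta>1$, and they tie if neither wins. In that of Davidson (1970), the chances of a win, a loss and a tie are proportional to $\gamma_i$, $\gamma_j$ and $\theta\sqrt{\gamma_i\gamma_j}$, where $\theta>0$.

**COROLLARY 1.** *In any of these three models, suppose that the observed wins satisfy Assumption 1. Fix an admissible $\theta$, for example its estimate, and let $\hat{\boldsymbol\gamma}$ maximize the likelihood for this $\theta$. If each simulated tie is counted as a win for both sides, then a replicate drawn at $(\hat{\boldsymbol\gamma},\theta)$ satisfies Assumption 1 with probability at least $e^{1-m}$.*

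**PROOF.** Let $w_{ij}$ and $t_{ij}$ count the observed wins of $i$ over $j$ and the ties between them. Let $\phi_{ij}$ be the contribution of this pair to $\partial\ell/\partial\ln\gamma_i$ at $\hat{\boldsymbol\gamma}$. Then $\phi_{ij}=-\phi_{ji}$ and $\sum_j\phi_{ij}=0$, so $\sum_{i\in S,j\notin S}\phi_{ij}=0$ for every group $S$. By Theorem 1(a), it is enough to award the simulated ties, independently, so that the expected number of wins of $i$ over $j$ is at least $w_{ij}-\phi_{ij}$.

In the home-field model there are no ties, and the expectation equals $w_{ij}-\phi_{ij}$. In the Davidson model, award each tie by a fair coin. The expectation is then $w_{ij}+t_{ij}/2-\phi_{ij}$.

In the Rao–Kupper model, let $a$ and $b$ be the fitted probabilities of a win by $i$ and by $j$. Differentiation gives

$$\phi_{ij}=(w_{ij}+t_{ij})(1-a)-(w_{ji}+t_{ij})(1-b).$$

Award a simulated tie to the side that lost the corresponding observed game, and use a fair coin if that game was itself tied. The expectation is

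$$w_{ij}a+w_{ji}(1-b)+t_{ij}\frac{1+a-b}{2}=w_{ij}-\phi_{ij}+t_{ij}\frac{1-a+b}{2},$$

and the last term is nonnegative. $\square$

## 5. Multiple comparisons

Suppose now that comparison $r$ ranks all of $A_r$. The Plackett–Luce model [Plackett (1975)] fills the places from first to last, applying (1) at each stage to those who remain. An individual beats everybody ranked lower. The likelihood is that of a collection of contests, one for each observed stage. Theorem 1 does not apply directly, however, because in a simulated ranking the field at each stage depends on the earlier winners.

**THEOREM 3.** *Suppose that the data consist of rankings of at most $k$ individuals each and satisfy Assumption 1. Then independent rankings of the same sets, drawn from the fitted Plackett–Luce model, satisfy Assumption 1 with probability at least $k^{-11k^2(m-1)}$.*

We have not tried to optimize the dependence on $k$, but Section 6 shows that some dependence is necessary. The proof uses an analogue for rankings of the theorem of Boesch and Tindell (1980) on orienting mixed graphs.

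**LEMMA 4.** *Suppose that some rankings of $A_1,\ldots,A_N$ satisfy Assumption 1. Divide each $A_r$ in any way into an ordered list of tiers, and draw an edge from $i$ to $j$ whenever, in some $A_r$, the tier of $i$ is not below that of $j$. If this graph is strongly connected, then the members of each tier can be ordered so that the resulting rankings satisfy Assumption 1.*

**PROOF OF THEOREM 3.** Sort each $A_r$ by decreasing fitted strength. A *gap* of comparison $r$ is a pair of neighbors in this list, and gaps of different comparisons are regarded as distinct. For a gap $a$, let $\varepsilon_a\le1$ be the ratio of the lower strength to the upper one. Call a group *closed* if it contains the lower member of every gap whose upper member it contains. A gap *crosses* a group if exactly one of its members lies in the group.

*Step 1: weights on the gaps.* Let $S$ be closed. The likelihood equations and Assumption 1 give

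$$\sum_R\frac{\hat\gamma(R\cap S)}{\hat\gamma(R)}\ge1,$$

where $R$ runs over the fields of the observed stages that meet both $S$ and its complement. A comparison that contributes to this sum has exactly one gap $a$ crossing $S$. It has fewer than $k$ stages, each contributing at most $k\varepsilon_a$. Hence there are numbers $y_a$ such that

$$0\le y_a\le\min\{1,k^2\varepsilon_a\},\qquad\sum_{a\text{ crosses }S}y_a\ge1\quad\text{for every closed }S. \tag{8}$$

Choose them to have the smallest possible sum. Then each gap with $y_a>0$ crosses a closed group for which the sum in (8) equals one. Select such groups successively, each crossed by a gap of positive weight that crosses none of the earlier ones, until no such gap remains. Every new group strictly refines the partition of $V$ generated by its predecessors, so at most $m-1$ are selected. Therefore

$$\sum_ay_a\le m-1. \tag{9}$$

*Step 2: random tiers.* Declare the gaps *open* independently with probabilities $y_a$, and let $U_r$ be the set of open gaps of comparison $r$. Cutting each sorted list at its other gaps produces tiers. Let $\mathcal E$ be the event that the graph of Lemma 4 for these tiers is strongly connected.

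Associate with gap $a$ two contests between its members. The upper member always wins the first, and the lower member wins the second exactly when $a$ is open. These contests have $u(S)\ge1$ for every group: by (8) if $S$ is closed, and because of a certain win otherwise. Their wins are edges of the tier graph, so Theorem 1(a) gives

$$P(\mathcal E)\ge e^{1-m}. \tag{10}$$

*Step 3: coupling tiers and rankings.* Let $\pi$ be a ranking of $A_r$ that respects the tiers defined by a set $U$ of open gaps. At a stage with $j$ individuals remaining, the chosen individual has probability at least $1/j$ times the ratio of its strength to the largest remaining strength. This ratio is one if the individual comes last in its tier. For each of the other $|U|$ individuals, it is at least $\prod_{a\in U}\varepsilon_a$. The fitted probability of $\pi$ thus satisfies

$$P_r(\pi)\ge\frac1{k!}\prod_{a\in U}\varepsilon_a^{|U|}\ge\frac{k^{-2k^2}}{k!}\prod_{a\in U}y_a^{|U|}. \tag{11}$$

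Put $c=k^{-3k^2}$ and $D(U)=\prod_{a\in U}y_a^{|U|-1}$, so that $D(U)\le1$, with equality when $|U|\le1$. Give each pair $(U,\pi)$ in which $\pi$ respects the tiers of $U$ the mass $c\,D(U)P(U_r=U)$. The sum of these masses over $\pi$ is at most $P(U_r=U)$, since $c\,k!\le1$. Their sum over $U$ is at most $P_r(\pi)$. This follows from (11), from $P(U_r=U)\le\prod_{a\in U}y_a$, and from $2^kk!\,k^{2k^2}c\le1$.

These masses can therefore be completed to a coupling of $U_r$ and the simulated ranking. Given $U_r$, each ranking that respects its tiers then has conditional probability at least $cD(U_r)$. Use these couplings independently for the different comparisons.

On $\mathcal E$, Lemma 4 supplies rankings that respect the tiers and satisfy Assumption 1. At most $2(m-1)$ of them are needed, since we may keep just one spanning tree directed toward a root and one directed away from it. With $D=\prod_rD(U_r)$, it follows that

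$$P(\text{the replicate satisfies Assumption 1})\ge c^{2(m-1)}E(D\,1_{\mathcal E}). \tag{12}$$

*Step 4: the factor $D$.* Let $\sigma_r=\sum\sqrt{y_a}$, summed over the gaps of comparison $r$. Then

$$E\,D(U_r)^{-1/(2k)}\le1+\sum_{|U|\ge2}\prod_{a\in U}\sqrt{y_a}\le e^{\sigma_r}-\sigma_r\le e^{\sigma_r^2}.$$

By (9) and the Cauchy–Schwarz inequality, $\sum_r\sigma_r^2\le k(m-1)$. Hölder's inequality and (10) now give

$$E(D\,1_{\mathcal E})\ge\frac{P(\mathcal E)^{2k+1}}{\{E\,D^{-1/(2k)}\}^{2k}}\ge\exp\{-(2k^2+2k+1)(m-1)\}.$$

Since $2k^2+2k+1\le5k^2\ln k$ for $k\ge2$, substitution in (12) completes the proof. $\square$

## 6. Examples

The data in each of the following examples satisfy Assumption 1.

**EXAMPLE 1** (The exponential rate for contests). Let each individual win one of $m$ contests with field $V$. The fitted strengths are equal, and a bootstrap sample satisfies Assumption 1 with probability

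$$m!/m^m\le\sqrt m\,e^{1-m}.$$

Thus, over contests of all sizes, the bound $e^{1-m}$ is within a factor $\sqrt m$ of the worst case.

**EXAMPLE 2** (The constant in (5)). Let $i$ and $i+1$ meet $n\ge2$ times for each $i<m$, with $i+1$ winning exactly once. The fitted probability of such an upset is $1/n$. Choose $\boldsymbol\gamma$ to make this probability $q$ instead. The left-hand side of (5), divided by the likelihood ratio, is

$$\left[\frac{1-(1-q)^n-q^n}{nq(1-q)^{n-1}}\left(1-\frac1n\right)^{n-1}\right]^{m-1}.$$

As $q\to0$ and then $n\to\infty$, this tends to $e^{1-m}$. The constants in (5) and (6) are therefore best possible for every $m$, and paired comparisons suffice to show it.

**EXAMPLE 3** (The bootstrap for pairs). Arrange the individuals in a circle and let each beat the next once. The fitted strengths are equal. Only two of the $2^m$ outcomes satisfy Assumption 1, so the probability is $2^{1-m}$.

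**EXAMPLE 4** (Long rankings). For $m\ge k\ge3$, we construct rankings of length at most $k$ for which the Plackett–Luce bootstrap satisfies Assumption 1 with probability at most

$$\left(\frac5{\ln\ln k}\right)^{m-k+1}. \tag{13}$$

Taking $k=\lceil m/2\rceil$ shows that no bound $c^m$, with a fixed $c>0$, holds for rankings of unrestricted length.

Call individuals $1,\ldots,k-1$ *anchors*. Each other individual $v$ appears in 20 rankings, all consisting of $v$ and the anchors. In 19 of them the order is $k-1,\ldots,2,1,v$, and in the last one $v$ and 1 change places. In addition, each anchor $s\ge2$ meets anchor 1 in $M$ paired comparisons and wins $\lfloor M\ln(s+1)/\ln(2s+2)\rfloor$ of them.

In the likelihood equation for anchor $s$, the contribution of the long rankings is bounded independently of $M$. Hence $\hat\gamma_s/\hat\gamma_1\to\ln(s+1)/\ln2$ as $M\to\infty$. For large $M$ we may thus scale the estimates so that

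$$2\ln(s+1)\le\hat\gamma_s\le3\ln(s+1),\qquad 1\le s<k.$$

Put $\Gamma_s=\hat\gamma_1+\cdots+\hat\gamma_s$. Since $v$ wins exactly one stage, its likelihood equation gives

$$1\ge19\sum_{s<k}\frac{\hat\gamma_v}{\Gamma_s+\hat\gamma_v}.$$

The first term shows that $\hat\gamma_v\le\Gamma_1/18$. Consequently,

$$1\ge18\hat\gamma_v\sum_{s<k}\frac1{\Gamma_s}\ge6\hat\gamma_v\sum_{j=2}^k\frac1{j\ln j}\ge6\hat\gamma_v\ln\ln k.$$

A Plackett–Luce ranking is the increasing order of independent exponential times $T_i$ with rates $\hat\gamma_i$. For the anchors,

$$E\max_{s<k}T_s\le1+\sum_{s<k}\frac{e^{-\hat\gamma_s}}{\hat\gamma_s}\le1+\frac{\pi^2/6-1}{2\ln2}<\frac32.$$

So $v$ avoids last place in a given simulated ranking with probability at most $3\hat\gamma_v/2$. It does so in at least one of its 20 rankings with probability at most $30\hat\gamma_v\le5/\ln\ln k$. Assumption 1 requires this for each of the $m-k+1$ individuals $v$, and these events are independent. This proves (13).

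## 7. Discussion

Under model (1), discarding the bootstrap samples that have no estimate costs at most $e^{m-1}$ draws per retained sample on average, however large or lopsided the data set. This is a worst-case statement, and for a well-connected schedule with similar strengths the cost is far smaller. It also says nothing about the accuracy of standard errors computed from the retained samples. Likewise, Example 4 is informative only for enormous $k$. Its purpose is to show that rankings and contests, despite having likelihoods of the same form, do not obey the same bound.

Three matters are not settled here. First, the exact worst case at $\hat{\boldsymbol\gamma}$ lies between $e^{1-m}$ and $m!/m^m$ for general contests, and between $e^{1-m}$ and $2^{1-m}$ for pairs. We do not know whether the upper values are the true ones. Example 2 shows that any improvement must use more about $\hat{\boldsymbol\gamma}$ than is expressed by an inequality of the form (5). Second, the dependence on $k$ in Theorem 3 is far from that in (13). Third, Corollary 1 concerns connectivity only. Reestimating $\theta$ requires more, such as the presence of a tie in the two models that allow ties, and we have not bounded the probability of those further conditions.

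## APPENDIX

**PROOF OF LEMMA 1.** We may assume that $C>0$, so that $q$ is not constant. If $q(0)=0$, divide by $t$ and let $t\to0$. Otherwise all roots of $q$ are negative, and

$$q(t)=q(0)\prod_j(1+\rho_jt)\le q(0)\exp\{tq'(0)/q(0)\}$$

with all $\rho_j>0$. Taking $t=q(0)/q'(0)$ gives $C\le e\,q'(0)$. $\square$

**PROOF OF LEMMA 2.** The numbers $w(S)=g(S)+1$ and $w(T)=g(V)-w(S)$ are integers, and $w(T)\ge g(T)+1$. This gives integrality and the stated values. Next, write

$$g_S(A)=\max_{C\in\{\varnothing,T\}}\{g(A\cup C)-w(C)\}.$$

If $C$ and $C'$ attain the maximum for $A$ and $A'$, use $C\cup C'$ for $A\cup A'$ and $C\cap C'$ for $A\cap A'$. Supermodularity of $g_S$ then follows from that of $g$. The same argument applies to $g_T$.

Put $\delta(U)=x(U)-g(U)$. For $A\subset S$,

$$x(A)-g_S(A)=\min\{\delta(A),\delta(A\cup T)\},$$

and likewise with $S$ and $T$ exchanged. This proves (a) and the "only if" part of (b).

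For the converse, note that $\delta(S)=1$ and $\delta(T)\ge1$. Together with the hypothesis, this gives $\delta(U)\ge1$ for every group $U$ that contains, or is contained in, one of $S$ and $T$. For any other group $U$, both $U\cap S$ and $U\cup S$ are groups of the kind just treated. Supermodularity of $g$ gives

$$\delta(U)\ge\delta(U\cap S)+\delta(U\cup S)-\delta(S)\ge1.\qquad\square$$

**PROOF OF LEMMA 3.** Assume that $F\not\equiv0$, and let $s_0\ge s$ be the smallest size of a set $I$ with $G_I\not\equiv0$. By (S1), each $G_I$ is stable, and so is

$$\sum_{|I|=s_0}\mathbf y^IG_I(\mathbf z)=\lim_{t\downarrow0}t^{-s_0}F(t\mathbf y,\mathbf z).$$

Fix $\mathbf z$ with all coordinates in the upper half-plane and apply (S2) in the variables $\mathbf y$. The ratio of any two nonzero $G_I$ with $|I|=s_0$ is then positive. An analytic function with only real values is constant, so these polynomials are positive multiples of a single stable polynomial $G$. This proves the lemma if $s_0>s$.

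Suppose that $s_0=s$, and take $I$ with $|I|=s+1$ and $G_I\not\equiv0$. Choose a set $J$ of $z$-variables such that $I\cup J$ is a basis of the matroid in (S3). Some basis has $|J|+1$ of the $z$-variables, so $J$ can be enlarged to an independent set by adding one more $z$-variable. Complete that set to a basis using elements of $I\cup J$. The $y$-variables of the new basis form a set $I\setminus\{i\}$. Thus $G_{I\setminus\{i\}}=\kappa G$ for some $\kappa>0$.

Differentiating $F$ in the variables of $I\setminus\{i\}$, and setting the $y$-variables outside $I$ to zero, shows that $\kappa G+y_iG_I$ is stable. Hence $\operatorname{Im}(G_I/G)\le0$ whenever all coordinates of $\mathbf z$ are in the upper half-plane, since otherwise $y_i=-\kappa G/G_I$ would give a forbidden zero.

Any sum $H$ of such polynomials $G_I$ therefore has $\operatorname{Im}(H/G)\le0$ there. By the open mapping theorem, either $H/G$ is constant or its imaginary part is strictly negative throughout. In both cases $H$ is stable. $\square$

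**PROOF OF LEMMA 4.** We order one comparison at a time, keeping the graph strongly connected. A comparison already treated is regarded as having tiers of size one. Let $A=A_r$ be the set to be ordered, and let $\mathcal D$ be the graph formed by all the other comparisons. Write $b\leadsto a$ if $\mathcal D$ has a path from $b$ to $a$, possibly of length zero. It suffices to order $A$ so that all its members lie in one strongly connected component.

Suppose first that $A$ has a single tier. We claim that $b\leadsto a$ for some distinct $a,b\in A$. By strong connectivity, every $v\in V$ satisfies $b\leadsto v\leadsto a$ for some $a,b\in A$. If the claim is false, then $a=b$, and this member of $A$ is uniquely determined by $v$. Call it $f(v)$. The function $f$ takes the same value at both ends of each edge of $\mathcal D$, so it is constant on each of the other sets $A_{r'}$.

Now take rankings that satisfy Assumption 1, and let $v_0$ be last in the ranking of $A$. The group $f^{-1}(v_0)$ meets $A$ only in $v_0$, and so none of its members beats an outsider. This contradiction proves the claim. Ranking $a$ first and $b$ last puts all of $A$ in one component.

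Suppose next that there are $h\ge2$ tiers, and let $\tau(v)$ be the tier of $v$, numbered from the top. No edge of comparison $r$ leads to a higher tier. Hence, for each $j<h$, there are $a,b\in A$ with $b\leadsto a$ and $\tau(a)\le j<\tau(b)$. Choose a minimal family of such pairs that covers all $j<h$. It can be numbered $(a_1,b_1),\ldots,(a_n,b_n)$ so that

$$1=\tau(a_1)<\cdots<\tau(a_n)<h,\qquad\tau(a_{l+1})\le\tau(b_l)\ \ (l<n),\qquad\tau(b_n)=h.$$

Put each $a_l$ first in its tier, put $b_n$ last in the bottom tier, and complete the order arbitrarily. The stretch of the ranking from $a_l$ to $b_l$ lies in one component, because $b_l\leadsto a_l$. Consecutive stretches share the individual $a_{l+1}$, and together they cover $A$. $\square$
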